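# Short Proofs of Growth Relations for First-Order Developments of Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lemaréchal and Sagastizábal proved that, for a finite convex function on $\mathbb R^N$, the remainder in the first-order development at a point is at most quadratic if and only if the subdifferential grows at most linearly from that point. We prove each implication by a single chain of inequalities, without conjugation. We also derive their two theorems on the remainder of the conjugate from one elementary comparison lemma. In the theorem bounding the conjugate from below, this removes a hypothesis and enlarges the radius of validity.

*Keywords:* Convex functions, subdifferential, growth conditions, conjugate functions.

*2020 Mathematics Subject Classification:* 26B25, 49J52, 52A41.

## 1. Introduction

Let $\varphi:\mathbb R^N\to\mathbb R$ be convex, possibly nondifferentiable at a point $z_0$. How is the accuracy of its first-order development at $z_0$ reflected in its subgradients and in its conjugate? Lemaréchal and Sagastizábal [6] answered both questions. The equivalence announced in their abstract is their Corollary 3.5, and the bounds on the conjugate are their Theorems 3.2 and 3.6. We give short proofs of all three results. Their tangential regularization, which applies these results, is not treated here.

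In [6] the equivalence is reached through the dual space. A three-part lemma on Lipschitzian regularization, followed by an estimate locating the minimizer in an infimal convolution, gives a lower bound on $\varphi^*$. This becomes a bound on subgradients by means of the closed graph of $\partial\varphi$. The converse uses the mean-value theorem.

Later, Aragón Artacho and Geoffroy [1, Corollary 4.3] characterized the calmness of $\partial\varphi$ at a point of its graph by quadratic growth of $\varphi^*$, using Ekeland's principle in one direction. To recover the equivalence from their result, one must still transfer bounds between $\varphi$ and $\varphi^*$ and make them uniform over $\partial\varphi(z_0)$. The proof below needs none of these steps. It rests on one observation: the directional derivative is subadditive, and this can replace the linearity of a gradient.

The ingredients have precedents. Bounding a subgradient by function values on a ball of twice the radius is a classical device. For the differentiable case of the relations studied here, see Asplund and Rockafellar [2] and Hiriart-Urruty [5]. The qualitative counterpart of the equivalence, which links a uniform directional derivative to upper semicontinuity of the subdifferential, goes back to Gregory [4]; see also [3]. Finally, convexity along rays, on which our comparison lemma is based, already occurs inside the proof of [6, Lemma 3.1(i)]. The saving here comes from applying it directly to the larger of the two functions being compared, so that no regularization appears.

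Section 2 recalls a formula for the distance to a convex set. Section 3 contains the results; the proof of the equivalence consists of Section 2 and §3.1 only. Section 4 gives examples concerning the constants and the hypotheses.

Throughout, $\mathbb R^N$ is Euclidean and $B(0,t)$ is the closed ball of radius $t$. The conjugate of a function $u$ is $u^*(g):=\sup_h\{\langle g,h\rangle-u(h)\}$.

## 2. On the distance to a convex set

The following formula is standard. We include its proof for completeness.

**Proposition 2.1.** *Let $S\subset\mathbb R^N$ be nonempty, compact and convex. Set $\sigma(k):=\max_{\gamma\in S}\langle\gamma,k\rangle$, and let $d(g)$ be the distance from $g$ to $S$. For all $g\in\mathbb R^N$ and $t\ge0$,*
$$\max_{\|k\|\le t}\{\langle g,k\rangle-\sigma(k)\}=t\,d(g).\tag{1}$$

**Proof.** Let $p$ be the projection of $g$ onto $S$. For $\|k\|\le t$,
$$\langle g,k\rangle-\sigma(k)\le\langle g-p,k\rangle\le t\,d(g).$$
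If $g\in S$, equality holds at $k=0$. Otherwise it holds at $k=t(g-p)/d(g)$, because $\langle g-p,\gamma-p\rangle\le0$ for all $\gamma\in S$. ∎

## 3. On the remainder in the first-order development

Fix a convex function $\varphi:\mathbb R^N\to\mathbb R$ and a point $z_0$, and set
$$S:=\partial\varphi(z_0),\qquad f(h):=\varphi(z_0+h)-\varphi(z_0).$$
The subdifferential of a finite convex function is everywhere nonempty, compact and convex, and its support function is the directional derivative [7, Theorem 23.4]. With the notation of Section 2, we thus have $\sigma=\varphi'(z_0;\cdot)$. This function is subadditive, being a maximum of linear functions, and $\sigma\le f$ by the definition of a subgradient. The remainder under study is $f-\sigma$.

### 3.1. Bounding the subdifferential

**Theorem 3.1** ([6, Corollary 3.5]). *For a convex function $\varphi:\mathbb R^N\to\mathbb R$ and $z_0\in\mathbb R^N$, properties (2) and (3) are equivalent:*
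$$\exists\,\varepsilon,C>0:\quad\|h\|\le\varepsilon\ \Rightarrow\ \varphi(z_0+h)\le\varphi(z_0)+\varphi'(z_0;h)+\tfrac C2\|h\|^2,\tag{2}$$
$$\exists\,\delta,D>0:\quad\|h\|\le\delta\ \Rightarrow\ \partial\varphi(z_0+h)\subset\partial\varphi(z_0)+B(0,D\|h\|).\tag{3}$$
*Given (2), one can take $\delta=\varepsilon/2$ and $D=2C$. Given (3), one can take $\varepsilon=\delta$ and $C=2D$.*

**Proof.** Both conclusions are trivial at $h=0$. Let $h\ne0$ and $g\in\partial\varphi(z_0+h)=\partial f(h)$.

Assume (2), and let $\|k\|\le\|h\|\le\varepsilon/2$. Use in turn the subgradient inequality, the bounds (2) and $\sigma\le f$, and the subadditivity of $\sigma$:
$$\langle g,k\rangle\ \le\ f(h+k)-f(h)\ \le\ \sigma(h+k)+\tfrac C2\|h+k\|^2-\sigma(h)\ \le\ \sigma(k)+2C\|h\|^2.$$
By (1) with $t=\|h\|$, this gives $d(g)\le2C\|h\|$, which is (3).

Assume (3), and let $\|h\|\le\delta$. Use in turn the subgradient inequality with $f(0)=0$, then (1), then (3):
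$$f(h)\ \le\ \langle g,h\rangle\ \le\ \sigma(h)+\|h\|\,d(g)\ \le\ \sigma(h)+D\|h\|^2.$$
This is (2). ∎

### 3.2. On the local comparison of conjugates

Conjugation reverses an inequality that holds everywhere. If the inequality holds only on a ball, it suffices to check one more condition on the boundary.

**Lemma 3.2.** *Let $u,v:\mathbb R^N\to\mathbb R\cup\{+\infty\}$, with $v$ convex and $v(0)=0$. Suppose that $u\le v$ on $B(0,\varepsilon)$, where $\varepsilon>0$, and that $\langle g,h\rangle\le v(h)$ whenever $\|h\|=\varepsilon$. Then $v^*(g)\le u^*(g)$.*

**Proof.** If $\|h\|>\varepsilon$ and $t:=\varepsilon/\|h\|$, then $t\langle g,h\rangle\le v(th)\le t\,v(h)$. Thus $\langle g,\cdot\rangle-v$ is nonpositive outside the ball. Since it vanishes at $0$,
$$v^*(g)=\sup_{\|h\|\le\varepsilon}\{\langle g,h\rangle-v(h)\}\le\sup_{\|h\|\le\varepsilon}\{\langle g,h\rangle-u(h)\}\le u^*(g).\qquad∎$$

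### 3.3. Bounding the conjugate on either side

Let $r:\mathbb R^N\to[0,+\infty]$ be convex with $r(0)=0$, and let $\varepsilon>0$. We consider the two estimates
$$\varphi(z_0+h)\le\varphi(z_0)+\varphi'(z_0;h)+r(h)\quad\text{for }\|h\|\le\varepsilon,\tag{4}$$
$$\varphi(z_0+h)\ge\varphi(z_0)+\varphi'(z_0;h)+r(h)\quad\text{for }\|h\|\le\varepsilon.\tag{5}$$
They compare $f$ with the model $m:=\sigma+r$, so we record the conjugates of these two functions. For $g_0\in S$ we have $\varphi(z_0)+\varphi^*(g_0)=\langle g_0,z_0\rangle$, whence
$$f^*(g_0+s)=\varphi^*(g_0+s)-\varphi^*(g_0)-\langle s,z_0\rangle.\tag{6}$$

For $m$ we use the textbook sum formula, as does [6]. If $u_1,u_2$ are proper convex functions and $u_1$ is finite everywhere, then $(u_1+u_2)^*(g)=\min_\gamma\{u_1^*(\gamma)+u_2^*(g-\gamma)\}$ [7, Theorem 16.4]. Since $\sigma^*$ equals $0$ on $S$ and $+\infty$ elsewhere, by (1), we get
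$$m^*(g)=\min_{\gamma\in S}r^*(g-\gamma).\tag{7}$$

**Theorem 3.3.** *With $\varphi$, $r$ and $\varepsilon$ as above, let $\rho>0$ satisfy $r(h)\ge\rho\varepsilon$ whenever $\|h\|=\varepsilon$. Let $g_0\in\partial\varphi(z_0)$ and $\|s\|\le\rho$.*

*(i) If (4) holds, then*
$$\varphi^*(g_0+s)\ge\varphi^*(g_0)+\langle s,z_0\rangle+\min_{\gamma\in\partial\varphi(z_0)}r^*(g_0+s-\gamma).\tag{8}$$

*(ii) If (5) holds, then*
$$\varphi^*(g_0+s)\le\varphi^*(g_0)+\langle s,z_0\rangle+\min_{\gamma\in\partial\varphi(z_0)}r^*(g_0+s-\gamma).\tag{9}$$

**Proof.** Put $g:=g_0+s$. For $\|h\|=\varepsilon$ we have
$$\langle g,h\rangle\le\sigma(h)+\rho\varepsilon\le m(h),$$
and in case (ii) also $m(h)\le f(h)$. So Lemma 3.2 applies, with $(u,v)=(f,m)$ in case (i) and $(u,v)=(m,f)$ in case (ii). Substitute (6) and (7). ∎

**Corollary 3.4.** *With $\varphi$, $r$ and $\varepsilon$ as above, suppose that $r\ge\frac c2\|\cdot\|^2$ for some $c>0$. Let $g_0\in\partial\varphi(z_0)$.*

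*(i) If (4) holds, then (8) holds for $\|s\|\le\varepsilon c/2$.*

*(ii) If (5) holds, then (9) holds for $\|s\|\le\varepsilon c/2$, and $\varphi^*$ is differentiable at $g_0$ with $\nabla\varphi^*(g_0)=z_0$.*

**Proof.** Take $\rho=\varepsilon c/2$ in Theorem 3.3. In case (ii), choosing $\gamma=g_0$ in (9) gives
$$0=-f(0)\le f^*(g_0+s)\le r^*(s)\le\tfrac1{2c}\|s\|^2\quad\text{for }\|s\|\le\rho.$$
Differentiability now follows from (6). ∎

Part (ii) is Theorem 3.6 of [6]. Part (i) contains Theorem 3.2 of [6], which assumes in addition that $r\le\frac C2\|\cdot\|^2$ and obtains the radius $\varepsilon c^2/(2C)$. That radius is ours multiplied by $c/C\le1$.

In the special case $r=\frac C2\|\cdot\|^2$, the minimum in (8) equals $d(g_0+s)^2/(2C)$. This is the lower bound of [6, Corollary 3.3].

## 4. On the constants and the hypotheses

The following examples are not needed for the proofs above. In each of them $N=1$, $z_0=g_0=0$, $\partial\varphi(0)=\{0\}$ and $\varphi(0)=\varphi^*(0)=0$.

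**Example 4.1.** *The constant $D=2C$ in Theorem 3.1 cannot be lowered, even by shrinking $\delta$.* Put $a_n:=1/n!$ and
$$\varphi(x):=\sup_{n\ge1}\tfrac C2\big(x^2-(x-a_n)^2\big).$$
This is a supremum of affine functions, and $0\le\varphi(x)\le\frac C2x^2$. At $h_n:=(a_n+a_{n+1})/2$ the $n$th function attains the supremum, so $Ca_n\in\partial\varphi(h_n)$. Now $h_n\to0$ and $Ca_n/h_n\to2C$.

**Example 4.2.** *In neither part of Corollary 3.4 can $\varepsilon c/2$ be replaced by a larger radius depending only on $\varepsilon$ and $c$.* Given $s>\varepsilon c/2$, choose $a$ with $\varepsilon c/2<a<s$, and then $\eta>0$ with $a^2/(a\varepsilon+2\eta)>c/2$. Set
$$H(x):=\sqrt{a^2x^2+\eta^2}-\eta,\qquad r(x):=\max\{H(x),\tfrac c2x^2\}.$$
The function $H$ is smooth and convex, with $|H'|<a$. Since $H(x)\ge a^2x^2/(a|x|+2\eta)$, we have $r=H$ on a neighbourhood of $[-\varepsilon,\varepsilon]$.

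The function $\varphi:=H$ satisfies (5). However, $\varphi^*(s)=+\infty$ while $r^*(s)$ is finite, so (9) fails.

The function $\varphi(x):=r(x)+s\max\{|x|-\varepsilon,0\}$ satisfies (4), and $sx-\varphi(x)$ is maximal at $x=\varepsilon$. Because $r'(\varepsilon)<s$, we get $\varphi^*(s)=s\varepsilon-r(\varepsilon)<r^*(s)$, so (8) fails.

**Example 4.3.** *Some positivity of $r$ is needed for (8).* Take $r=0$ and $\varphi(x):=\max\{|x|-\varepsilon,0\}$. Then (4) holds. For $0<|s|\le1$, however, $\varphi^*(s)=\varepsilon|s|$ while $r^*(s)=+\infty$.

In [6, §3.3] it is left open whether the two quadratic bounds on $r$ are needed in Theorem 3.2 of that paper. By Corollary 3.4, the upper one is superfluous. By Theorem 3.3, the lower one can be weakened to a positive lower bound on the sphere $\|h\|=\varepsilon$, which then determines the radius. By Example 4.3, it cannot simply be deleted.
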